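# Local public good provisioning in networks: A short proof of Nash implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two theorems of Sharma and Teneketzis on their mechanism for local public good networks. Utilities are quasilinear, and every action affects at least three users. We show that: (i) Taxes always balance, and every Nash equilibrium is feasible, individually rational relative to the zero allocation, and optimal. The equilibrium properties follow from one inequality, for arbitrary utilities that are not identically $-\infty$. (ii) If utilities are concave and satisfy a finiteness condition implicit in the original proof, every optimal action profile is attained at a Nash equilibrium. The prices are constructed one link at a time, without derivatives, Karush–Kuhn–Tucker conditions or any cited theorem. We also describe all equilibria, with a correction that is needed when the supporting prices are not unique.

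## I. Introduction

When one user's action affects its neighbors, selfish choices usually fail to maximize the total utility of a network. Sharma and Teneketzis [1] proposed a mechanism in which users suggest actions and prices for their neighborhoods, and an operator converts the suggestions into actions and taxes. Their Theorem 1 says that every Nash equilibrium (NE) is individually rational and optimal. Their Theorem 2 says that every optimal action profile arises at an NE, and describes these equilibria. This paper simplifies the proofs of both. We first review the earlier arguments.

### A. Literature survey

The mechanism of [1] adapts that of Hurwicz [2], which implements Lindahl allocations for pure public goods; see also [3], [4]. Its principle, on which we also rely, is that each user can move the public goods to any level but cannot influence its own prices. The proof in [1] has six claims. It shows that the quadratic tax terms vanish at an NE, and it relates the users' problems to the centralized problem, in both directions, through Karush–Kuhn–Tucker (KKT) conditions. This uses derivatives that the model does not provide.

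Kakhbod and Teneketzis [5] showed, for a related mechanism, that equilibria are weakly Pareto optimal without concavity or differentiability. The closest proof to ours, and the simplest earlier one we know, is that of Naghizadeh and Liu [6] for the complete network with differentiable, strictly convex costs. They use a first deviation to determine the equilibrium taxes and a second to obtain individual optimality, and then sum over users. The summation below is the same as theirs. For the converse they use KKT conditions twice, as in [1].

Our construction of prices draws on two classical ideas. Giving each user a private copy of each public good is the device of Arrow [7] and Foley [8]. Choosing a number between two families of slopes is Helly's extension step, familiar from the proof of the Hahn–Banach theorem [9, Chapter 3]. The existence of such prices is an instance of convex duality [10], but we use no result of that theory.

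### B. Contribution of the paper

The proof is simpler in two respects.

1. Theorem 1 is obtained from one deviation, without first determining the equilibrium taxes. Feasibility, individual rationality and optimality are three readings of the same inequality.
2. In Theorem 2, the KKT theorem and its two applications are replaced by an elementary comparison of slopes, proved here in full. The argument covers nondifferentiable concave utilities, under the finiteness condition of Assumption 3.

Section II gives the model, Section III the mechanism and the theorems, and Section IV two further questions. The proofs are in Appendices A and B. Appendix C explains by example why two qualifications to Theorem 2 of [1] are needed.

**Notation used in the paper:** Vectors and arrays are bold, $\mathbf e_j$ is the $j$th unit vector, and $\mathbf y_i$ is the $i$th row of an array $\mathbf y=(y_{ij})$.

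## II. The local public good provisioning problem

### A. The network model (M)

Each user $i\in\mathcal N=\{1,\dots,N\}$ has a set $\mathcal A_i\subset\mathbb R$ of feasible actions. Let $\mathcal R_i$ be the set of users whose actions affect $i$, and let $\mathcal C_j=\{i: j\in\mathcal R_i\}$.

**Assumption 1.** For every $i$, we have $i\in\mathcal R_i$ and $|\mathcal C_i|\ge3$.

**Assumption 2.** The utility $u_i:\mathbb R^N\to\mathbb R\cup\{-\infty\}$ depends only on the coordinates in $\mathcal R_i$. It equals $-\infty$ when $a_i\notin\mathcal A_i$, and it is not identically $-\infty$.

At action profile $\mathbf a$ and tax $t_i$, the payoff of user $i$ is $u_i(\mathbf a)-t_i$. The next assumption is used only to construct prices.

**Assumption 3.** Each $u_i$ is concave. There are a profile $\mathbf c$ and an $\varepsilon>0$ such that each $u_i$ is finite at $\mathbf c$ and at $\mathbf c\pm\varepsilon\mathbf e_j$ for all $j\ne i$.

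In [1], each $\mathcal A_i$ is a compact interval containing $0$ and each $u_i$ is concave. The proof of Claim 1 there takes $u_i$ to be finite whenever $a_i\in\mathcal A_i$. Assumption 3 then holds with $\mathbf c=\mathbf 0$ and $\varepsilon=1$. It also holds, with $\mathbf c$ an optimum, whenever the derivatives used in Claim 5 of [1] exist. Without any finiteness condition there may be no NE (Example 1).

### B. The centralized problem $(P_C)$

Write $W=\sum_i u_i$. The centralized problem is

$$
\max_{\mathbf a,\mathbf t}\ W(\mathbf a)\qquad\text{subject to}\quad a_i\in\mathcal A_i\ \ \forall i,\qquad \sum_i t_i=0. \tag{$P_C$}
$$

Since $W=-\infty$ at infeasible profiles, an optimal action profile maximizes $W$ over all of $\mathbb R^N$.

## III. The decentralized mechanism

### A. The game form

We restate the game form of [1] in lighter notation.

**The message space:** For each $j\in\mathcal R_i$, user $i$ proposes an action $x_{ij}\in\mathbb R$ and a price $\pi_{ij}\ge0$.

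**The outcome function:** Fix a cyclic order on each $\mathcal C_j$. In a term with second subscript $j$, let $i^+$ and $i^{++}$ denote the next two users after $i$ in $\mathcal C_j$. For $j\in\mathcal R_i$ put

$$
a_j=\frac1{|\mathcal C_j|}\sum_{k\in\mathcal C_j}x_{kj},\qquad
l_{ij}=\pi_{i^+j}-\pi_{i^{++}j},\qquad
p_{ij}=\pi_{ij}(x_{ij}-x_{i^+j})^2,
$$

and put $l_{ij}=0$ for $j\notin\mathcal R_i$. The tax of user $i$ is

$$
t_i=\mathbf l_i\cdot\mathbf a+p_i-r_i,\qquad
p_i=\sum_{j\in\mathcal R_i}p_{ij},\qquad r_i=\sum_{j\in\mathcal R_i}p_{i^+j}. \tag{1}
$$

We call $p_i$ the penalty and $r_i$ the rebate. Both are nonnegative. Because $i\mapsto i^+$ permutes each $\mathcal C_j$, we have $\sum_i l_{ij}=0$ and $\sum_i p_i=\sum_i r_i$. Hence, at every message profile,

$$
\sum_i\mathbf l_i=\mathbf 0,\qquad \sum_i t_i=0. \tag{2}
$$

In particular, the budget is balanced on and off equilibrium.

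### B. Properties of the game form

By proposing zero prices, user $i$ can obtain any actions $\mathbf b$ in its neighborhood for a tax of at most $\mathbf l_i\cdot\mathbf b$. At an NE it does at least this well, and these bounds on the tax add up to zero. This is the reason for the first theorem.

**Theorem 1.** *Under Assumptions 1 and 2, let $(\mathbf a,\mathbf t)$ be the allocation at any NE. Then:*

*(a) $u_i(\mathbf a)-t_i\ge u_i(\mathbf 0)$ for every user $i$.*

*(b) $(\mathbf a,\mathbf t)$ is an optimal solution of $(P_C)$.*

For the converse, a *price system* is an array $\mathbf l$ with $\sum_i\mathbf l_i=\mathbf 0$ and $l_{ij}=0$ for $j\notin\mathcal R_i$. It *supports* $\mathbf a$ if

$$
\mathbf a\in\operatorname*{arg\,max}_{\mathbf b\in\mathbb R^N}\ \{u_i(\mathbf b)-\mathbf l_i\cdot\mathbf b\}\qquad\forall i.
$$

**Theorem 2.** *Under Assumptions 1–3, let $\mathbf a^*$ be an optimal action profile. Then:*

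*(a) Some price system supports $\mathbf a^*$.*

*(b) For every such price system $\mathbf l^*$, the conditions*

$$
\frac1{|\mathcal C_j|}\sum_{k\in\mathcal C_j}x_{kj}=a_j^*,\quad
\pi_{i^+j}-\pi_{i^{++}j}=l_{ij}^*,\quad
\pi_{ij}(x_{ij}-x_{i^+j})^2=0,\quad \pi_{ij}\ge0, \tag{3}
$$

*for all $i\in\mathcal N$ and $j\in\mathcal R_i$, have a solution. Their solutions are exactly the NE with actions $\mathbf a^*$ and prices $\mathbf l^*$. Each has taxes $t_i^*=\mathbf l_i^*\cdot\mathbf a^*$.*

*(c) The NE with allocation $(\mathbf a^*,\mathbf t^*)$ are the solutions of (3) as the price system ranges over those that support $\mathbf a^*$ and give the taxes $\mathbf t^*$. If the derivatives $\partial_j u_i(\mathbf a^*)$, $j\ne i$, exist, only one price system supports $\mathbf a^*$.*

Theorem 2 of [1] writes "$=\arg\max$" in part (a). We read this as membership, as Claim 5 of [1] does, since maximizers need not be unique. That theorem also describes all NE with a given allocation using a single price system. Part (c) recovers this description in the differentiable case. In general, the union in part (c) is necessary (Example 2).

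## IV. Future directions

Our construction of prices uses all the utilities at once, so it does not tell users how to reach an equilibrium. That question was raised in [1], and one may ask whether the link-by-link construction has a version using only local information. Also, individual rationality is measured here against the zero allocation, as in [1]. It can fail when a nonparticipant continues to benefit from its neighbors [6], and it would be useful to identify networks in which it survives.

## Appendix A. Proof of Theorem 1

One claim contains all the game theory needed for both theorems.

**Claim 1.** *A message profile is an NE if and only if*

$$
u_i(\mathbf a)-\mathbf l_i\cdot\mathbf a-p_i\ \ge\ u_i(\mathbf b)-\mathbf l_i\cdot\mathbf b\qquad\forall i,\ \forall\mathbf b\in\mathbb R^N. \tag{4}
$$

**Proof:** Since $|\mathcal C_j|\ge3$, neither $i^+$ nor $i^{++}$ equals $i$. So user $i$ cannot change $\mathbf l_i$ or $r_i$, and a deviation that produces actions $\mathbf b$ gives it a payoff of at most $u_i(\mathbf b)-\mathbf l_i\cdot\mathbf b+r_i$. For every $\mathbf b$, it obtains exactly this payoff by sending

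$$
\pi_{ij}=0,\qquad x_{ij}=|\mathcal C_j|\,b_j-\sum_{k\in\mathcal C_j\setminus\{i\}}x_{kj},\qquad j\in\mathcal R_i.
$$

Its current payoff is the left side of (4) plus $r_i$. ∎

At an NE, (1), (4) and $r_i\ge0$ give

$$
u_i(\mathbf a)-t_i\ \ge\ u_i(\mathbf b)-\mathbf l_i\cdot\mathbf b\qquad\forall i,\ \forall\mathbf b. \tag{5}
$$

Taking $\mathbf b=\mathbf 0$ proves (a). Taking $\mathbf b$ with $u_i(\mathbf b)$ finite shows that $a_i\in\mathcal A_i$, so $(\mathbf a,\mathbf t)$ is feasible by (2). Summing (5) over $i$ and using (2) gives $W(\mathbf a)\ge W(\mathbf b)$ for every $\mathbf b$, which proves (b). ∎

## Appendix B. Proof of Theorem 2

We first show how one linear constraint can be replaced by a price. We then apply this to each link of the network.

**Claim 2.** *Let $f$ be a real-valued concave function on a convex set $L$, and let $g$ be a linear function taking both signs on $L$. If $f\le0$ wherever $g=0$, then $f-\lambda g\le0$ on $L$ for some $\lambda\in\mathbb R$.*

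**Proof:** Let $\mathbf y,\mathbf z\in L$ with $g(\mathbf y)>0>g(\mathbf z)$. Their average with weights proportional to $-g(\mathbf z)$ and $g(\mathbf y)$ is a zero of $g$. Concavity gives $-g(\mathbf z)f(\mathbf y)+g(\mathbf y)f(\mathbf z)\le0$, that is,

$$
\frac{f(\mathbf y)}{g(\mathbf y)}\le\frac{f(\mathbf z)}{g(\mathbf z)}.
$$

Points of both kinds exist, so some real $\lambda$ lies between all the left sides and all the right sides. Then $f\le\lambda g$ on $L$. ∎

**Proof of part (a):** Give user $i$ a private copy $y_{ij}$ of each action $j\in\mathcal R_i$. Let $K$ be the convex set of arrays $\mathbf y$ for which every $u_i(\mathbf y_i)$ is finite. Since $W(\mathbf a^*)\ge W(\mathbf c)>-\infty$, the function

$$
f(\mathbf y)=\sum_i u_i(\mathbf y_i)-W(\mathbf a^*)
$$

is real-valued and concave on $K$. List the gaps $y_{ij}-y_{jj}$, for $j\in\mathcal R_i\setminus\{i\}$, as $g_1,\dots,g_d$, and put

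$$
K_s=\{\mathbf y\in K:\ g_h(\mathbf y)=0\text{ for all }h>s\},\qquad 0\le s\le d.
$$

On $K_0$ all copies of each action agree, so $f\le0$ there by optimality of $\mathbf a^*$. Each gap $g_s=y_{ij}-y_{jj}$ takes both signs on $K_s$: give every user the profile $\mathbf c$, and change the single entry $y_{ij}$ by $\pm\varepsilon$. Also $K_{s-1}=K_s\cap\{g_s=0\}$. For $s=1,\dots,d$ in turn, Claim 2 applied to $f-\sum_{h<s}\lambda_hg_h$ on $K_s$ therefore supplies $\lambda_s$ such that $f\le\sum_{h\le s}\lambda_hg_h$ on $K_s$.

Let $l^*_{ij}$ be the coefficient $\lambda_s$ of the gap $y_{ij}-y_{jj}$. Put $l^*_{ij}=0$ for $j\notin\mathcal R_i$, and $l^*_{jj}=-\sum_{i\ne j}l^*_{ij}$. This is a price system, and the inequality on $K_d=K$ reads

$$
f(\mathbf y)\le\sum_k\sum_{j\in\mathcal R_k}l^*_{kj}\,y_{kj}.
$$

Give user $i$ any profile $\mathbf b$ with $u_i(\mathbf b)$ finite, and give all other users $\mathbf a^*$. We obtain

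$$
u_i(\mathbf b)-u_i(\mathbf a^*)\ \le\ \mathbf l_i^*\cdot\mathbf b+\sum_{k\ne i}\mathbf l_k^*\cdot\mathbf a^*=\mathbf l_i^*\cdot(\mathbf b-\mathbf a^*).
$$

Thus $\mathbf l^*$ supports $\mathbf a^*$. ∎

**Proof of part (b):** At an NE each $u_i(\mathbf a)$ is finite by (5), so taking $\mathbf b=\mathbf a$ in (4) gives $p_i=0$. Claim 1 therefore says that *a message profile is an NE exactly when its penalties vanish and its prices support its actions*. For actions $\mathbf a^*$ and prices $\mathbf l^*$, these are conditions (3). The rebates vanish with the penalties, so $t_i=\mathbf l_i^*\cdot\mathbf a^*$.

We solve (3) as in [1]. Set $x_{ij}=a_j^*$. For each $j$, label $\mathcal C_j$ in cyclic order by $1,\dots,n$ modulo $n$, and put

$$
\pi_{k+2,\,j}=\gamma-(l^*_{1j}+\dots+l^*_{kj}),\qquad k=0,\dots,n.
$$

The cases $k=0$ and $k=n$ agree because the prices sum to zero. Consecutive differences give $\pi_{k+1,j}-\pi_{k+2,j}=l^*_{kj}$, and a large $\gamma$ makes every price proposal nonnegative. ∎

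**Proof of part (c):** The prices at any NE support its actions, so the first assertion follows from (b). If $\mathbf l$ supports $\mathbf a^*$, then $u_i(\mathbf a^*+\tau\mathbf e_j)-l_{ij}\tau$ is maximal at $\tau=0$. When the derivatives exist, this forces $l_{ij}=\partial_ju_i(\mathbf a^*)$ for $j\ne i$, and $\sum_i l_{ij}=0$ then determines $l_{jj}$. ∎

**Remark.** In the smooth case, part (a) reduces to one line. Suppose each $\mathcal A_i$ is convex and $u_i$ agrees, where $a_i\in\mathcal A_i$, with a differentiable concave function. Define $l^*_{ij}=\partial_ju_i(\mathbf a^*)$ for $j\ne i$ and $l^*_{jj}=-\sum_{i\ne j}l^*_{ij}$. Then, for $b_i\in\mathcal A_i$, concavity and optimality give

$$
u_i(\mathbf b)-u_i(\mathbf a^*)-\mathbf l_i^*\cdot(\mathbf b-\mathbf a^*)\ \le\ \partial_iW(\mathbf a^*)\,(b_i-a_i^*)\ \le\ 0 .
$$

## Appendix C. Two examples on the scope of Theorem 2

Both examples have three users, each affected by all three actions. The formulas for $u_i$ apply when $a_i\in\mathcal A_i$; otherwise $u_i=-\infty$.

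**Example 1 (a finiteness condition is needed).** Let $\mathcal A_i=[-1,0]$ and $u_1=u_3=0$. Let $u_2=\sqrt{a_1}$ for $a_1\ge0$ and $u_2=-\infty$ for $a_1<0$. These utilities are concave and are allowed by the literal wording of Assumption 4 in [1]. Every optimum has $a_1^*=0$. A supporting price system would satisfy $\sqrt\tau\le l_{21}\tau$ for all $\tau>0$, which is impossible. By Theorem 1 and Claim 1, there is no NE.

**Example 2 (one price system need not describe all equilibria).** Let $\mathcal A_i=[-1,1]$ and $u_i=-|a_1|-|a_2|-|a_3|$. The optimum is $\mathbf a^*=\mathbf 0$. Every price system with all $|l_{ij}|\le1$ supports it and gives zero taxes. By Theorem 2(b), each of these price systems occurs at an NE with allocation $(\mathbf 0,\mathbf 0)$. Hence no single choice of $\mathbf l^*$ in (3) describes all NE with this allocation.
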